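# Worst-Case Drift, Path Excursions, and Stationary Tails of Adaptive Filtering Algorithms under Model Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far a recurrent least mean squares algorithm strays in $n$ steps. The stepsize is constant and in the nonexpansive range, the mismatch is continuous, and the noise is bounded and i.i.d. The regressors are either i.i.d. on a convex body surrounding the origin or finite moving averages of a bounded i.i.d. scalar input, with densities bounded above and below. We prove that, with probability one, the largest error up to time $n$ equals the largest error an adversary can cause in $N\sim2\log n/\log\log n$ steps, up to $o(\sqrt N)$. For independent regressors, the adversary's squared error is $(\gamma+o(1))N$, where $\gamma$ is the critical value of a Hamilton–Jacobi equation on the sphere. If $\gamma>0$, the stationary tail at radius $\rho$ is $\exp\{-(1+o(1))\rho^2\log\rho/\gamma\}$, with the same exponent in every open cone. For tapped delay lines, we compute the constant for a class of quadratic mismatches and obtain the exact order for nonaffine Hammerstein mismatch in dimension at least four.

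**Key words.** adaptive filtering, model mismatch, parameter drift, excursions, large deviations

**AMS subject classifications.** 93E15, 93E24, 60F10, 60F15, 62L20, 49L25

## 1. Introduction.

Adaptive filters often run for a very long time with a fixed stepsize, on plants that are only approximately linear. Their reliability then depends on the largest error ever made as well as on the typical error. Fitzpatrick, Yin, and Wang [6] studied the least mean squares (LMS) algorithm under nonlinear model mismatch. They identified its bias and diffusion limit, and they established recurrence as a stochastic substitute for Lagrange stability. Recurrence says that excursions end. It does not say how far they go, or which feature of the mismatch decides this.

Two lines of research bear on these questions. The first is deterministic. LMS steps are relaxed projections onto hyperplanes, and their orbits are bounded when there are finitely many hyperplanes [1, 14]; see also [2, 3]. In general, bounded disturbances can cause parameter drift and bursting when excitation is insufficient [15, 16]. The energy inequality of [8] limits the drift to $O(\sqrt N)$ in $N$ steps.

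The second line is probabilistic. It includes large deviations for vanishing stepsizes [11], Poisson approximation of excursions on a lattice [18], upper bounds on tails at a fixed stepsize [5, 13, 17], and exact tails for infinite-variance noise [12]. Closest to the present work are the Poissonian tails of scalar affine recursions found by Goldie and Grübel [7] and sharpened in [9, 10]. We borrow their idea that a thin tail is produced by a long run of nearly neutral factors. Their results do not apply here, because every LMS factor has norm exactly one in dimension two or more. We know of no earlier sharp tail or growth law for multidimensional LMS with bounded, continuously distributed data.

This paper shows that the deterministic problem determines the probabilistic one. Let $M(N)$ be the largest error that any data within the given ranges can produce in $N$ steps from zero error. Under conditions (A1) and (A2) below, which require bounded signals with densities bounded above and below, we prove that with probability one (w.p.1)

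$$\max_{k\le n}|\theta_k-\theta_*|=M(N_n)+o(\sqrt{N_n}),\qquad N_n=\Big\lfloor\frac{2\log n}{\log\log n}\Big\rfloor. \tag{1.1}$$

For independent regressors, we show that $M(N)^2/N$ converges to a constant $\gamma$ given by a variational formula. The bias is a least squares quantity, whereas $\gamma$ is a uniform approximation error that depends on the signal distributions only through their supports. In dimension three or more, it is positive for every nonlinear mismatch, even without noise. When positive, it also gives the logarithmic asymptotics of exit times and stationary tails. For delay lines, (1.1) holds as stated, but we prove convergence of $M(N)^2/N$ only in special cases.

Section 2 formulates the problem. Section 3 studies worst-case drift. Section 4 proves (1.1), and section 5 treats exit times and stationary tails. Section 6 discusses boundedness, the independence assumption, and dither.

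## 2. Preliminary considerations.

### 2.1. Formulation.

Let $r\ge2$, let $\theta_0\in\mathbb R^r$ be deterministic, and consider

$$y_n=\varphi_n'\theta_*+\Delta(\varphi_n)+\zeta_n,\qquad \theta_{n+1}=\theta_n+\varepsilon\varphi_n(y_n-\varphi_n'\theta_n).$$

Here $\Delta$ is the mismatch and $\varepsilon>0$ is fixed. With $x_n=\theta_n-\theta_*$,

$$x_{n+1}=x_n+\varepsilon e_n\varphi_n,\qquad e_n=d_n-\varphi_n'x_n,\qquad d_n=\Delta(\varphi_n)+\zeta_n. \tag{2.1}$$

The following conditions are in force throughout.

**(A1)** The noise $\{\zeta_n\}$ is i.i.d. and independent of the inputs. It has mean zero and compact support $Z$, possibly $\{0\}$. The law of $\varphi_0$ has compact support $S$, and $R=E\varphi_0\varphi_0'>0$. The function $\Delta$ is continuous on $S$, and $a(\varphi)=2-\varepsilon|\varphi|^2$ has minimum $a_0>0$ on $S$.

**(A2)** One of the following holds.

- **(I)** The $\varphi_n$ are i.i.d., $S$ is convex with $0$ in its interior, and $\varphi_0$ has a density lying between two positive constants on $S$. In this case put $u_n=\varphi_n$ and $m=0$.
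- **(D)** $\varphi_n=b+\sum_{j=0}^m b_ju_{n-j}$ for fixed $b,b_j\in\mathbb R^r$. The scalar inputs $u_n$ are i.i.d. on a compact interval $U$, with a density lying between two positive constants on $U$.

Case (D) includes the delay line $(u_n,\dots,u_{n-r+1})'$. It also includes the regressor with a constant entry used for bias reduction in [6, section 6.3].

Write $x_n=\Phi_nx_0+\xi_n$, where $\Phi_n$ is the product of the matrices $I-\varepsilon\varphi_j\varphi_j'$, $0\le j<n$. Then $\|\Phi_n\|\le1$, and $\xi_n$ is the response from zero. Call deterministic sequences $\{u_n,\zeta_n\}$ *admissible* if their terms lie in the respective supports. Define

$$M(N)=\max\{|\xi_k|:k\le N,\ \text{admissible data}\},$$

$$\gamma_-=\liminf_{N\to\infty}\frac{M(N)^2}{N},\qquad \gamma_+=\limsup_{N\to\infty}\frac{M(N)^2}{N}.$$

Let $\mathcal F_n=\sigma(u_j,\zeta_j:j<n)$. The letters $c,C$ denote positive constants that may change from line to line.

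### 2.2. Some standard facts.

Expanding (2.1) gives the energy relation familiar from [8]:

$$|x_{n+1}|^2-|x_n|^2=\varepsilon\big(2d_ne_n-a(\varphi_n)e_n^2\big)\le\min\Big\{\frac{\varepsilon d_n^2}{a(\varphi_n)},\ C-ce_n^2\Big\}. \tag{2.2}$$

Together with $\|\Phi_n\|\le1$, it yields

$$M(N)\le C\sqrt N,\qquad |x_{n+k}|\le|x_n|+M(k),\qquad 0\le M(N+k)-M(N)\le C\sqrt k. \tag{2.3}$$

**LEMMA 2.1.** *If $\varphi_n\in S$ and $z_{n+1}=(I-\varepsilon\varphi_n\varphi_n')z_n+\varepsilon\alpha_n\varphi_n+\beta_n$, then*

$$|z_N|\le|z_0|+\Big(\frac{\varepsilon}{a_0}\sum_{n<N}\alpha_n^2\Big)^{1/2}+\sum_{n<N}|\beta_n|.$$

*Proof.* By linearity, treat the three contributions separately. Use (2.2) for the second and nonexpansiveness for the others. □

A factor $I-\varepsilon\varphi\varphi'$ preserves the length of $x$ only if $\varphi'x=0$. Hence a product whose regressors span $\mathbb R^r$ has norm less than one. Regressors more than $m$ steps apart are independent, and $r$ independent copies span with positive probability because $R>0$. Splitting time into independent blocks gives

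$$E\|\Phi_n\|\le Ce^{-cn}. \tag{2.4}$$

Consequently, the series for the response to the infinite past converges in $L^1$. Thus $x_n$ converges in distribution to a law $\bar\mu$ that does not depend on $x_0$.

## 3. Worst-case drift under model mismatch.

### 3.1. Independent regressors.

Assume (I). By (2.2), a large error can grow only when the regressor is almost orthogonal to it. This suggests defining, for $|w|=1$ and $p\in\mathbb R^r$,

$$H(w,p)=\max_{\varphi\in S\cap w^\perp,\ \zeta\in Z}\frac{\varepsilon\,(\Delta(\varphi)+\zeta-\varphi'p)^2}{2-\varepsilon|\varphi|^2},$$

and

$$\gamma=\inf_F\ \max_{|w|=1}H(w,\nabla F(w)). \tag{3.1}$$

The infimum is over functions $F$ that are positively homogeneous of degree one and smooth away from $0$.

The value $H(w,p)$ depends only on the component of $p$ tangent to the unit sphere at $w$. It is convex in that component, and uniformly coercive because $S$ contains a ball about $0$. It is jointly continuous because the radial function of $S$ is continuous.

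We use the following result on the critical Hamilton–Jacobi equation $H(w,\nabla f)=c(H)$. It goes back to Lions, Papanicolaou, and Varadhan; see [4, sections 1 and 3 and Theorem A.1].

**LEMMA 3.1.** *Let $H$ be continuous on the cotangent bundle of a compact connected manifold without boundary, and convex and uniformly coercive in the momentum. There are a constant $c(H)$ and a Lipschitz function $f$ with the following properties.*

(a) *If $g$ is $C^1$ and $f-g$ has a minimum at $v$, then $H(v,\nabla g(v))\ge c(H)$.*

(b) *For every $\delta>0$, some smooth $g$ satisfies $H(w,\nabla g(w))\le c(H)+\delta$ for all $w$.*

In our setting, (a) gives $\gamma\ge c(H)$ and (b) gives $\gamma\le c(H)$.

**THEOREM 3.2.** *Under* (A1) *and* (I), *$\gamma_-=\gamma_+=\gamma$. Moreover, for each $\delta>0$ there is $c>0$ such that, for all large $N$,*

$$P\big(|\xi_N|^2\ge(\gamma-\delta)N\big)\ge(c/\sqrt N)^N. \tag{3.2}$$

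*Proof.* We use the perturbed Lyapunov functions $V_F(x)=|x|^2-2F(x)$, with $F$ as in (3.1). For $x\ne0$ and all $z$,

$$|F(x+z)-F(x)-z'\nabla F(x)|\le C_F|z|^2/|x|.$$

This follows from Taylor's formula if $|z|\le|x|/2$, and from the Lipschitz property otherwise. So one step $x^+=x+\varepsilon e\varphi$ of (2.1), with $w=x/|x|$, satisfies

$$V_F(x^+)-V_F(x)=\varepsilon\big[2(d-\varphi'\nabla F(w))e-a(\varphi)e^2\big]+O(e^2/|x|). \tag{3.3}$$

*Step 1: the upper bound.* Choose $F$ with $\max_wH(w,\nabla F(w))\le\gamma+\delta$. There is $K$ such that (3.3) is negative whenever $|e|>K$ and $|x|$ is large. If $|e|\le K$, then $|\varphi'w|\le C/|x|$, and (3.3) is at most

$$\varepsilon(d-\varphi'\nabla F(w))^2/a(\varphi)+O(1/|x|).$$

By compactness, this is at most $\gamma+2\delta$ for large $|x|$. For the remaining $x$, $V_F(x^+)$ is bounded. Hence $V_F(\xi_n)\le C+(\gamma+2\delta)n$ for all admissible data. Since $V_F(x)\sim|x|^2$, we get $\gamma_+\le\gamma$. This completes the proof if $\gamma=0$, so assume from now on that $0<3\delta<\gamma$.

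*Step 2: a function that can always be increased.* Let $f$ be given by Lemma 3.1, with Lipschitz constant $L$ for the Euclidean distance. For $\Lambda>0$ and $|v|=1$, put

$$F_v(x)=(f(v)+\Lambda)|x|-\Lambda v'x,\qquad W(x)=\max_{|v|=1}V_{F_v}(x)=|x|^2+O(|x|).$$

Given $x\ne0$ with direction $w$, let $v$ attain the maximum. Then $v$ minimizes

$$f(v)+\Lambda(1-v'w)=f(v)+\tfrac\Lambda2|v-w|^2.$$

Comparison with the value at $w$ gives $|v-w|\le2L/\Lambda$. Set $p=\Lambda(w-v)$, so that $|p|\le2L$. Lemma 3.1(a), with $g(v)=\Lambda v'w$, gives $H(v,p)\ge\gamma$. Also $\nabla F_v(w)=f(v)w+p$. By uniform continuity of $H$ on compact sets, we can fix $\Lambda$ so large that, for every $x\ne0$,

$$H(w,\nabla F_v(w))=H(w,p)\ge\gamma-\delta.$$

Let $(\bar\varphi,\bar\zeta)$ attain $H(w,p)$. Put $\bar d=\Delta(\bar\varphi)+\bar\zeta$ and $\bar e=(\bar d-\bar\varphi'p)/a(\bar\varphi)$, which are uniformly bounded. Consider the event

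$$|\varphi-\bar\varphi|\le\eta,\qquad|\zeta-\bar\zeta|\le\eta,\qquad|\varphi'x-(\bar d-\bar e)|\le\eta. \tag{3.4}$$

On this event, $e-\bar e\to0$ uniformly as $\eta\to0$. At $(\bar\varphi,\bar d,\bar e)$, the main term of (3.3) for $F_v$ equals $H(w,p)$, and the remainder in (3.3) is uniform in $v$. Thus there are $\eta$ and $\rho_0$ such that (3.4) and $|x|\ge\rho_0$ imply

$$W(x^+)-W(x)\ge V_{F_v}(x^+)-V_{F_v}(x)\ge\gamma-2\delta. \tag{3.5}$$

*Step 3: the probability of an increase.* Let $S$ contain the ball of radius $\kappa$ about $0$. By convexity, it contains the ball of radius $t\kappa$ about $(1-t)\bar\varphi\in w^\perp$. For a small fixed $t>0$, this ball lies within $\eta$ of $\bar\varphi$. The last condition in (3.4) defines a slab of width $2\eta/|x|$ at distance $O(1/|x|)$ from its center. Also, $\inf_{\bar\zeta\in Z}P(|\zeta_0-\bar\zeta|\le\eta)>0$ by compactness. After enlarging $\rho_0$, we conclude that $W$ increases by at least $\gamma-2\delta$ with probability at least $c/|x|$.

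Start the Markov chain at a point $x^*$ with $W(x^*)>\max_{|x|\le\rho_0}W(x)$. While such increases continue, and $n\le N$, we have $\rho_0<|x_n|\le C\sqrt N$. Hence $N$ consecutive increases occur with probability at least $(c/\sqrt N)^N$. On that event, $|x_N|^2\ge(\gamma-2\delta)N-O(\sqrt N)$.

Since $|\xi_N|\ge|x_N|-|x^*|$, this proves (3.2) with $3\delta$ in place of $\delta$. It also proves $\gamma_-\ge\gamma$. □

**PROPOSITION 3.3.** *Assume* (A1) *and* (I).

(a) $\displaystyle\max_w\min_qH(w,q)\le\gamma\le\min_q\max_{S\times Z}\frac{\varepsilon(\Delta(\varphi)+\zeta-\varphi'q)^2}{a(\varphi)}.$

(b) *If $S=-S$ and $\Delta$ is even, then $\gamma=\max_{S\times Z}\varepsilon(\Delta(\varphi)+\zeta)^2/a(\varphi)$.*

(c) *If $r\ge3$, then $\gamma=0$ if and only if $Z=\{0\}$ and $\Delta$ is linear on $S$.*

*Proof.* The first inequality in (a) is immediate. For the second, take $F(x)=q'x$. In (b), comparing $\varphi$ with $-\varphi$ gives $H(w,q)\ge H(w,0)$, so the two bounds in (a) agree.

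For (c), suppose $\gamma=0$. By (a), for each $w$ there is $q$ with $\Delta(\varphi)+\zeta=\varphi'q$ on $(S\cap w^\perp)\times Z$. So $Z$ is a single point, necessarily $0$, and $\Delta$ extends homogeneously to a function that is linear on every hyperplane through $0$. Any two vectors lie in such a hyperplane, so the extension is linear. The converse follows from (a). □

The lower bound in (a) corresponds to drifting in one fixed direction. The next example shows that an error whose direction keeps turning can drift faster.

*Example* 3.4. Let $S$ be the unit ball of $\mathbb R^3$, let $Z=\{0\}$, and let $\Delta\ge0$ be positively homogeneous of degree one. Then $H=\varepsilon G^2/(2-\varepsilon)$, where

$$G(w,p)=\max\{\Delta(v)-v'p:\ |v|=1,\ v\perp w\}.$$

Let $\mathcal P$ be the weakly compact set of mean-zero probability measures carried by great circles. By the minimax theorem, $\max_w\min_pG(w,p)=\max_{\sigma\in\mathcal P}\int\Delta\,d\sigma$.

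Consider the closed curve that follows $(\sin t,0,\cos t)$ and then $(0,\sin t,-\cos t)$, $0\le t\le\pi$. Let $\nu$ be the distribution of its unit tangent. A gradient integrates to zero along the curve, so $\max_wG(w,\nabla F(w))\ge\int\Delta\,d\nu$ for every $F$.

The measure $\nu$ is carried by

$$K=\{(\cos t,0,-\sin t),\ (0,\cos t,\sin t):\ 0<t<\pi,\ t\ne\pi/2\}.$$

A great circle meets $K$ either within an open half circle or in at most two points, which are not antipodal. Thus no member of $\mathcal P$ is carried by $K$. It follows that $\nu$ is not a mixture of members of $\mathcal P$, and so lies outside the closed convex hull of $\mathcal P$. The Hahn–Banach theorem gives a continuous $\Delta$ on the sphere with $\int\Delta\,d\nu>\max_{\mathcal P}\int\Delta\,d\sigma$. Adding a constant on the sphere makes it nonnegative. For this mismatch, $\gamma>\max_w\min_qH(w,q)$.

### 3.2. Delay lines.

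Under (D), successive regressors cannot be chosen freely. We produce drift by adding a fading perturbation to a periodic input. That fading excitation can cause drift was shown in [15]. Here the perturbation is tuned to obtain the constant.

Let $\langle\cdot\rangle$ denote the average over a period. For a scalar sequence $v$, put $\psi_n(v)=\sum_jb_jv_{n-j}$.

**LEMMA 3.5.** *Assume* (A1) *and* (D). *Let $\{\bar u_n,\bar\zeta_n\}$ be admissible and $T$-periodic, with $\bar u_n$ in the interior of $U$. Let $\mathcal V$ be the span of its regressors $\bar\varphi_n$. Suppose that a unit vector $w\perp\mathcal V$ satisfies the following conditions.*

(i) *$\psi_n(v)\in\mathcal V+\mathbb Rw$ for all $n$ and all $T$-periodic $v$.*

(ii) *Every real $T$-periodic sequence has the form $\bar\varphi_n'q+w'\psi_n(v)$, with $q\in\mathbb R^r$ and $v$ $T$-periodic.*

*Then, with $\bar d_n=\Delta(\bar\varphi_n)+\bar\zeta_n$,*

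$$\gamma_-\ge\Gamma:=\min_q\big\langle\varepsilon(\bar d-\bar\varphi'q)^2/a(\bar\varphi)\big\rangle.$$

*Proof.* Assume $\Gamma>0$. Let $q$ be a minimizer and set $\bar e_n=(\bar d_n-\bar\varphi_n'q)/a(\bar\varphi_n)$. The normal equations give

$$\langle\bar e\bar\varphi\rangle=0,\qquad\varepsilon\langle\bar d\bar e\rangle=\varepsilon\langle a(\bar\varphi)\bar e^2\rangle=\Gamma.$$

Every solution of $g_{n+1}=g_n+\varepsilon\bar e_n\bar\varphi_n$ is therefore periodic. By (ii), we can choose $g_0$ and $v$ so that, with $\psi_n=\psi_n(v)$,

$$\bar\varphi_n'g_n+w'\psi_n=\bar d_n-\bar e_n. \tag{3.6}$$

Periodicity of $|g_n|^2$ gives $2\langle\bar e\,\bar\varphi'g\rangle=-\varepsilon\langle\bar e^2|\bar\varphi|^2\rangle$. Multiplying (3.6) by $2\varepsilon\bar e_n$ and averaging, we obtain

$$2\varepsilon\langle\bar e\,w'\psi\rangle=\varepsilon\langle2\bar d\bar e-a(\bar\varphi)\bar e^2\rangle=\Gamma.$$

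By (i), $\varepsilon\langle\bar e\psi\rangle-\Gamma w/2\in\mathcal V$. So there are periodic scalars $\kappa_n$ for which the left side below has average zero, and hence periodic vectors $\chi_n$ with

$$\varepsilon\bar e_n\psi_n+\varepsilon\kappa_n\bar\varphi_n-\Gamma w/2=\chi_{n+1}-\chi_n. \tag{3.7}$$

Let $\rho_n=\sqrt{\Gamma(n+n_0)}$. For large $n_0$, the data $u_n=\bar u_n+v_n/\rho_n$ and $\zeta_n=\bar\zeta_n$, $n\ge-m$, are admissible. Their regressors are $\varphi_n=\bar\varphi_n+\psi_n/\rho_n+O(\rho_n^{-3})$. Define

$$\hat x_n=\rho_nw+g_n+\chi_n/\rho_n,\qquad\hat e_n=\bar e_n+\kappa_n/\rho_n.$$

Since $\rho_{n+1}-\rho_n=\Gamma/(2\rho_n)+O(\rho_n^{-3})$, equations (3.7) and (3.6) give

$$\hat x_{n+1}-\hat x_n=\varepsilon\hat e_n\varphi_n+O(\rho_n^{-2}),\qquad d_n-\varphi_n'\hat x_n-\hat e_n\to0.$$

Lemma 2.1 applies to $\xi_n-\hat x_n$ with $\alpha_n\to0$ and $\beta_n=O(1/(n+1))$. Thus $\xi_N=\sqrt{\Gamma N}\,w+o(\sqrt N)$. □

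Now let $U=[u_c-A,u_c+A]$, and let the regressor be one of

$$\varphi_n=(u_n,\dots,u_{n-s+1})'\quad(r=s),\qquad\varphi_n=(1,u_n,\dots,u_{n-s+1})'\quad(r=s+1). \tag{3.8}$$

Consider the Hammerstein mismatch

$$\Delta(\varphi_n)=\sum_{j=0}^{s-1}\vartheta_jh(u_{n-j}), \tag{3.9}$$

with $h$ continuous. For $h(u)=u^2$, this is the multitap version of [6, Example 2.1]. Put

$$\Theta(\omega)=\sum_j\vartheta_je^{-ij\omega},\qquad h_k=\frac1\pi\int_0^{2\pi}h(u_c+A\cos t)\cos kt\,dt.$$

**THEOREM 3.6.** *Assume* (A1), (D), (3.8), *and* (3.9).

(a) *Suppose that $r=s\ge2$, $u_c=0$, $h(u)=u^2$, all $\vartheta_j\ge0$, and $\zeta_+:=\max Z\ge-\min Z$. Then*

$$\gamma_-=\gamma_+=\frac{\varepsilon\,(A^2\sum_j\vartheta_j+\zeta_+)^2}{2-\varepsilon rA^2}.$$

(b) *If $r\ge4$, then $\gamma_-\ge\frac\varepsilon4\|\Theta\|_\infty^2\sup_{k\ge2}h_k^2$. In particular, $\gamma_->0$ if $\vartheta\ne0$ and $h$ is not affine on $U$.*

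*Proof.* (a) The upper bound follows from (2.2). For the lower bound, take $T=2$, $\bar\zeta_n=\zeta_+$, and $\bar u_n=(-1)^nA_1$ with $0<A_1<A$. Then $\mathcal V$ is spanned by $(1,-1,1,\dots)'$. Let $w$ be the normalized projection of $(1,\dots,1)'$ onto $\mathcal V^\perp$.

Condition (i) is clear. Condition (ii) holds because $\bar\varphi_n'q$ gives the alternating sequences and constant $v$ gives the constant ones. The minimum defining $\Gamma$ is attained at $q=0$. Let $A_1\uparrow A$.

(b) Fix $k\ge2$, a prime $T_0>k+1$, and $\omega=2\pi l/T_0$ with $0<l<T_0$. Choose a set $\Omega$ of $r-1$ roots of unity, closed under conjugation, that contains $1$ and $e^{\pm i\omega}$ but not $e^{\pm ik\omega}$. Include $-1$ if parity requires it. For $0<A_1<A$ and small $t>0$, take constant noise and

$$\bar u_n=u_c+A_1\cos\omega n+t\sum_{z\in\Omega}z^n.$$

This input has spectrum exactly $\Omega$. Let $T$ be a period.

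By Vandermonde's determinant, the sequences $\bar\varphi_n'q$ are exactly the real sequences with spectrum in $\Omega$. So $\mathcal V$ is a hyperplane, and (i) holds for its unit normal $w$.

Let $w_0,\dots,w_{s-1}$ be the entries of $w$ that multiply the inputs, and put $Q(z)=\sum_jw_jz^{-j}$. This function is not identically zero. It vanishes on $\Omega$ for the first regressor in (3.8), and on $\Omega\setminus\{1\}$ for the second. In either case these are $s-1$ zeros, so there are no others. Since $w'\psi_n(v)=Q(z)z^n$ for $v_n=z^n$, condition (ii) follows.

As $a\le2$, $\Gamma$ is at least $\varepsilon/2$ times the power of $\bar d$ at the frequencies $\pm k\omega$. Letting $t\to0$ and $A_1\uparrow A$ gives

$$\gamma_-\ge\varepsilon|\Theta(k\omega)|^2\,\Big|\frac1{T_0}\sum_{n=0}^{T_0-1}h(u_c+A\cos\omega n)e^{-ik\omega n}\Big|^2.$$

The average is a Riemann sum that does not depend on $l$ and tends to $h_k/2$ as $T_0\to\infty$. We can choose $l$ so that $|\Theta(k\omega)|\to\|\Theta\|_\infty$, which proves the bound. Finally, $h_k=0$ for all $k\ge2$ only if $h$ is affine on $U$. □

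## 4. Path excursions.

### 4.1. The cost of an excursion.

The next two lemmas show that each step of an excursion at distance $\rho$ costs a factor of about $1/\rho$ in probability, and that this price suffices to imitate the adversary.

**LEMMA 4.1.** *Assume* (A1) *and* (A2). *For each integer $L>m$ there is $C_L$ such that*

$$E\Big[\exp\Big(-\sum_{j=n}^{n+L-1}e_j^2\Big)\,\Big|\,\mathcal F_n\Big]\le C_L|x_n|^{-(L-m)}.$$

*Proof.* Write $x_n=\rho w$ with $|w|=1$, and let $Y=(w'\varphi_j)_{n+m\le j<n+L}$. The identity

$$\varphi_j'x_n=d_j-e_j-\varepsilon\sum_{i=n}^{j-1}e_i\varphi_j'\varphi_i$$

gives $\sum_je_j^2\ge c_L\rho^2|Y|^2-1$. The regressors in $Y$ are independent of $\mathcal F_n$. It therefore suffices to show, uniformly in deterministic $w$, that either $Y$ has a bounded density on $\mathbb R^{L-m}$ or $|Y|$ is bounded away from zero. Under (I), the density is bounded.

Under (D), put $t=(w'b_0,\dots,w'b_m)$. Since $R>0$, the sum $|w'b|+|t|$ is bounded below on the unit sphere. Hence there is $c_1>0$ such that $|t|\le c_1$ implies $|Y|\ge c$.

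If $|t|\ge c_1$, then $Y$ is a constant plus a banded Toeplitz matrix applied to $(u_n,\dots,u_{n+L-1})'$. The rows are successive shifts of a nonzero vector, so the matrix has rank $L-m$. By compactness in $t$, its smallest singular value is bounded below. The inputs have a bounded density with bounded support, so $Y$ has a uniformly bounded density. □

**LEMMA 4.2.** *Assume* (A1) *and* (A2). *For each $\delta>0$ there is $c>0$ such that, for every large $N$, some $k\le N$ satisfies*

$$P\big(|\xi_k|\ge M(N)-\delta\sqrt N\big)\ge(c/\sqrt N)^{N+m}.$$

*Proof.* Under (I), apply Theorem 3.2. Under (D), choose admissible data, marked by bars, and $k\le N$ with $|\bar\xi_k|=M(N)$. By (2.2), $\sum_{n<k}\bar e_n^2\le CN$, and hence $\sum_{n<k}|\bar e_n|\le CN$. The event

$$|u_n-\bar u_n|\le\eta/\sqrt N\quad(-m\le n<k),\qquad|\zeta_n-\bar\zeta_n|\le\eta\quad(0\le n<k)$$

has probability at least $(c_\eta/\sqrt N)^{N+m}$. The difference $\xi_n-\bar\xi_n$ satisfies the recursion of Lemma 2.1 with

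$$\alpha_n=d_n-\bar d_n-(\varphi_n-\bar\varphi_n)'\bar\xi_n,\qquad\beta_n=\varepsilon\bar e_n(\varphi_n-\bar\varphi_n).$$

On this event, for large $N$, (2.3) and the uniform continuity of $\Delta$ give $|\alpha_n|\le C\eta$. Also $\sum_{n<k}|\beta_n|\le C\eta\sqrt N$. Therefore $|\xi_k-\bar\xi_k|\le C\eta\sqrt N$, with $C$ independent of $\eta$. Take $\eta=\delta/C$. □

**THEOREM 4.3.** *Assume* (A1) *and* (A2). *For each $x_0$, each $\delta\in(0,1)$, and all large $N$,*

$$\sup_{n\ge0}P\big(|x_n|\ge M(N)+\delta\sqrt N\big)\le N^{-(1-\delta)N/2}, \tag{4.1}$$

$$\inf_{n\ge N+m}P\big(|x_n|\ge M(N)-\delta\sqrt N\big)\ge N^{-(1+\delta)N/2}. \tag{4.2}$$

*Proof.* Put $\rho=\delta\sqrt N/2$, and take $N$ so large that $\rho>\max\{|x_0|,M(1)\}$. Suppose $|x_n|\ge M(N)+2\rho$. Let $\ell-1$ be the last time before $n$ at which the error has norm less than $\rho$, and let $k=n-\ell$. By (2.3), $M(k+1)>M(N)$, so $k\ge N$. Also $|x_\ell|\le2\rho\le|x_n|$. Summing (2.2), we find

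$$|x_j|\ge\rho\quad(\ell\le j<n),\qquad\sum_{j=\ell}^{n-1}e_j^2\le Ck.$$

For fixed $k$, apply Lemma 4.1 successively to blocks of length $L$. The displayed event has probability at most

$$e^{Ck}\big(C_L\rho^{m-L}\big)^{\lfloor k/L\rfloor}.$$

Fix $L$ with $m/L<\delta/2$. For large $N$, the last bound is at most $\frac12N^{-(1-\delta)k/2}$ for all $k\ge N$. Summation over $k$ proves (4.1).

By (4.1), there is $K$ with $P(|x_j|\le K)\ge1/2$ for every $j$. Take $k$ from Lemma 4.2, applied with $\delta/2$. Let $\xi$ be the response from zero over the steps $n-k,\dots,n-1$. It has the law of $\xi_k$ and is independent of $x_{n-k-m}$. Moreover,

$$|x_n|\ge|\xi|-|x_{n-k-m}|-M(m).$$

For large $N$, the probability in (4.2) is thus at least $\frac12(c/\sqrt N)^{N+m}$, which proves (4.2). □

### 4.2. The largest error up to time $n$.

**THEOREM 4.4.** *Under* (A1) *and* (A2), *relation* (1.1) *holds w.p.1. Consequently, w.p.1, the lower and upper limits of*

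$$\frac{\log\log n}{2\log n}\,\max_{k\le n}|\theta_k-\theta_*|^2$$

*are $\gamma_-$ and $\gamma_+$. Under* (I), *both equal the constant* (3.1).

*Proof.* Fix $\delta\in(0,1/4)$, and note that $\frac12N_n\log N_n\sim\log n$. For $N=\lceil(1+3\delta)N_n\rceil$, the right side of (4.1) is summable in $n$. The Borel–Cantelli lemma and (2.3) give, eventually,

$$|x_n|\le M(N_n)+C\sqrt{\delta N_n}.$$

The right side is eventually nondecreasing and tends to infinity, so it eventually bounds the running maximum as well.

For the lower bound, let $N$ be any large integer and put $\rho=M(N)-\delta\sqrt N$. A block of $N^2$ steps acts by a map $x\mapsto\Phi x+\xi$. Call the block *good* if $|\xi|\ge\rho$ and $\|\Phi\|\le1/N$. By (4.2) with $x_0=0$, and by (2.4), this has probability at least

$$N^{-(1+\delta)N/2}-CNe^{-cN^2}\ge p_N:=\tfrac12N^{-(1+\delta)N/2}.$$

In a good block, either the initial error has norm at least $\rho$, or the final error has norm at least $\rho-\rho/N\ge\rho-1$. Blocks separated by $m$ steps are independent. Hence, for all $n$,

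$$P\Big(\max_{k\le n}|x_k|<M(N)-\delta\sqrt N-1\Big)\le(1-p_N)^{\lfloor n/(N^2+m)\rfloor}. \tag{4.3}$$

For $N=\lfloor(1-2\delta)N_n\rfloor$, we have $p_N\ge n^{-1+\delta}$ for large $n$, so (4.3) is summable. By (2.3), eventually $\max_{k\le n}|x_k|\ge M(N_n)-C\sqrt{\delta N_n}$.

Letting $\delta\to0$ along a sequence proves (1.1). The remaining assertions follow because $N_n$ takes every large integer value. □

## 5. Exit times and stationary tails.

Let $\tau_\rho=\inf\{n:|x_n|>\rho\}$.

**THEOREM 5.1.** *Assume* (A1), (A2), *and $\gamma_->0$. As $\rho\to\infty$, the lower and upper limits of*

$$\frac{-\log\bar\mu\{|x|>\rho\}}{\rho^2\log\rho}\qquad\text{and}\qquad\frac{\log E\tau_\rho}{\rho^2\log\rho}$$

*lie in $[1/\gamma_+,1/\gamma_-]$. In particular, under* (I), *both ratios converge to $1/\gamma$.*

*Proof.* Fix a small $\delta>0$. First let $N=\lfloor\rho^2/(\sqrt{\gamma_+}+2\delta)^2\rfloor$, so that $M(N)+\delta\sqrt N\le\rho$ for large $\rho$. Put $q_N=N^{-(1-\delta)N/2}$. By (4.1) and weak convergence, $\bar\mu\{|x|>\rho\}\le q_N$. Also $P(\tau_\rho\le n)\le(n+1)q_N$, so $E\tau_\rho\ge c/q_N$.

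Next let $N=\lceil\rho^2/(\sqrt{\gamma_-}-2\delta)^2\rceil$, so that $M(N)-\delta\sqrt N>\rho+1$ for large $\rho$. By (4.2) and weak convergence, $\bar\mu\{|x|\ge\rho+1\}\ge2p_N$. By (4.3), $E\tau_\rho\le(N^2+m)/p_N$.

In both cases, $\frac12\log N\sim\log\rho$. Take logarithms and let $\delta\to0$. □

The Gaussian limit obtained in [6] as $\varepsilon\to0$ has ellipsoidal level sets, shaped by $R$ and the noise covariance. At a fixed stepsize, with independent regressors, the far tail is spherical on the logarithmic scale.

**THEOREM 5.2.** *Assume* (A1), (I), *and $\gamma>0$. For every nonempty open set $G\subset\mathbb R^r$,*

$$\lim_{\rho\to\infty}\frac{\log\bar\mu(\rho G)}{\rho^2\log\rho}=-\frac1\gamma\inf_{z\in G}|z|^2.$$

*Proof.* The upper bound follows from Theorem 5.1. For the lower bound, fix $z\in G\setminus\{0\}$ and put $v=z/|z|$. Choose $\delta\in(0,1)$ such that $G$ contains the ball of radius $4\delta|z|$ about $z$.

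Let $S$ contain the ball of radius $\kappa$ about $0$. If $|w|=1$, $|\varphi|=\kappa$, and $\varphi'w=\kappa\sin\alpha$, then $I-\varepsilon\varphi\varphi'$ turns $w$ through the angle $\varepsilon\kappa^2\alpha+O(\alpha^2)$. It multiplies the length by $1-O(\alpha^2)$. The plane and sense of the turn can be chosen freely. So $k$ steps with $\alpha=O(1/k)$ carry any unit vector to $(1-O(1/k))v$.

By continuity and compactness, the sphere has a finite open cover $\{O_i\}$ with the following property. For each $i$ there are an integer $k_i$ and an event of positive probability on which $|\Phi_{k_i}w-v|<\delta$ for all $w\in O_i$.

Put $\sigma=\rho|z|$. By Theorem 5.1, the shell $\{\sigma<|x|\le(1+\delta)\sigma\}$ has mass $\exp\{-(1+o(1))\sigma^2\log\sigma/\gamma\}$. A fixed fraction of this mass has direction in a single $O_i$. Starting from any such point, the corresponding event gives

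$$|x_{k_i}-\sigma v|\le(2\delta+\delta^2)\sigma+M(k_i)<4\delta\sigma$$

for large $\rho$. Since $\bar\mu$ is invariant for the Markov chain, $\bar\mu(\rho G)$ is at least a constant times the mass of the shell. Optimizing over $z$ completes the proof. □

## 6. Consequences and further remarks.

### 6.1. Recurrence without boundedness.

Whenever $\gamma_+>0$, Theorem 4.4 shows that the iterates are unbounded w.p.1. This happens in Theorem 3.6(a) with $\vartheta\ne0$, for two taps, no noise, and arbitrarily small stepsizes. That example has bounded, finitely dependent signals and a smooth mismatch, so it satisfies the conditions of [6]. The assertion in [6, Remark 4.5(ii)] that the iterates eventually stay in a fixed bounded set therefore fails in general. The moment and recurrence statements of that paper are consistent with our results.

### 6.2. The independence assumption.

Treating delay-line regressors as independent can give the wrong order of growth. Let $\varphi_n=(u_n,u_{n-1})'$, $U=[-1,1]$, $\varepsilon<1$, $Z=\{0\}$, and $\Delta(\varphi_n)=u_n^2-u_{n-1}^2$. For independent regressors with the same marginal law, Proposition 3.3(b) gives $\gamma=\varepsilon/(2-\varepsilon)$. For the delay line, $\gamma_+=0$.

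To see this, fix $L$. We claim that $|x_L|^2-|x_0|^2\le1+\varepsilon/a_0$ for all admissible inputs once $|x_0|$ is large. Otherwise, take counterexamples with $|x_0|\to\infty$, $x_0/|x_0|\to w$, and convergent inputs. By (2.2), their errors $e_0,\dots,e_{L-1}$ are bounded, so the limiting inputs satisfy $w'\varphi_j=0$ for $0\le j<L$. This forces $u_j^2$ to be monotone, and hence $\sum_{j<L}d_j^2\le1$ in the limit. That contradicts (2.2).

The claim gives $\gamma_+\le(1+\varepsilon/a_0)/L$ for every $L$, as required.

### 6.3. Dither.

Apply the bias reduction scheme of [6, section 6.3] to a quadratic Hammerstein plant with $s\ge3$ taps and no noise, using an i.i.d. dither on $[-A,A]$ as in (D). Once the constant and linear terms are absorbed into the parameter, we have the second regressor in (3.8), with $u_c=0$ and $h(u)=u^2$. Then

$$\frac{\varepsilon}{16}A^4\|\Theta\|_\infty^2\le\gamma_-\le\gamma_+\le\frac{\varepsilon}{4a_0}A^4\|\Theta\|_\infty^2.$$

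The lower bound is Theorem 3.6(b) with $h_2=A^2/2$. For the upper bound, adding $\varphi'q$ to $\Delta$ changes $\xi_n$ only by $(I-\Phi_n)q$, so we may replace $h$ by $u^2-A^2/2$. Parseval's identity then gives $\sum_{n<N}d_n^2\le(N+s)A^4\|\Theta\|_\infty^2/4$, and (2.2) applies.

Thus the largest error is of exact order $A^2\|\Theta\|_\infty\sqrt{\varepsilon\log n/\log\log n}$. A smaller dither reduces the excursions but does not make them bounded.

### 6.4. Concluding remarks.

Under (A1) and (A2), worst-case drift determines the long-run excursions of the algorithm on the scale $\sqrt{\log n/\log\log n}$. We have not proved that $\gamma_-=\gamma_+$ for every delay line, nor found the true order of growth when $\gamma_+=0$. Unbounded noise, inputs with infinite memory, and decreasing stepsizes are not covered.
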